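# The Price of Removing Watermarks by Regeneration

Claude

*Autonomous unpublished manuscript*

## Abstract

A regeneration attack embeds an image, adds Gaussian noise and decodes. Its noise level certifies that small watermarks cannot be detected afterwards. We ask how far the noise, and hence the certified radius, must be reduced before regeneration matches the image quality of an *arbitrary* attack with the same kind of certificate.

For pixel error the threshold is exactly a factor of 2. With less than half the noise, one denoiser matches any given certified attack on every image, up to a dimension-free constant. With more than half, there are image sets on which every embedding and decoder fail.

For preserving the content of an $n$-pixel image, the factor is $\Theta(\sqrt n)$ when noise is added to pixels, and $n^{1/4-o(1)}$ with the best Lipschitz embedding. The last lower bound combines low-density parity-check codes with a dimension-free moment-matching theorem for the smoothed Wasserstein distance.

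## 1 Introduction

Zhao et al. [1] proved that watermarks of small $\ell_2$ norm are removed by the attack
$$\hat x=\mathcal A\big(\phi(x)+\mathcal N(0,\sigma^2I_d)\big).$$
If $\phi$ is 1-Lipschitz, detecting a watermark of norm $\Delta$ from $\hat x$ is at least as hard as telling $\mathcal N(0,1)$ from $\mathcal N(\Delta/\sigma,1)$. The embedding $\phi$ and the decoder $\mathcal A$ are otherwise free, and better generative models supply better choices of both.

This certificate makes sense for any randomized algorithm, whether or not it adds noise. So one can ask what is lost by using the template above:

<p align="center"><i>With an ideal embedding and an ideal decoder, is regeneration the best certified attack?</i></p>

Fix an arbitrary attack with the certificate of noise level $\sigma$. We look for the largest noise level $\tau$ at which regeneration is as faithful as that attack. We call the worst-case ratio $\sigma/\tau$ the *price of regeneration*. It is the factor lost in the size of the watermarks certified to be removed, and it depends on what must be preserved.

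| What is preserved | Noise on pixels | Noise on the best embedding |
|---|---|---|
| Pixel error, up to a constant | $2$ | $2$ |
| Content label | $\Theta(n^{1/2})$ | $n^{1/4-o(1)}$ |

The paper makes four contributions:

- We construct a certified attack that looks up the image and may abstain.
- We prove that the price for pixel error is exactly 2, and that embeddings do not lower it.
- We prove that embeddings lower the price for content from $n^{1/2}$ to $n^{1/4}$, and that the exponent $1/4$ is optimal.
- We bound the Wasserstein distance between two noisy embeddings by finitely many cumulants, with constants independent of dimension.

## 2 Related Work and Background

### 2.1 Related Work

**Watermark removal.** The regeneration family and its certificate are from [1]. That work also shows that a denoiser which succeeds on a clean image succeeds on its watermarked version. Other removal guarantees appear in [2, 3]. These results show that particular attacks work. We compare the regeneration family with all certified attacks.

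**Optimality of Gaussian noise.** The certificate is a metric form of Gaussian differential privacy [4], and the same inequality underlies randomized smoothing [5]. Gaussian noise is nearly optimal among unbiased private mean estimators [6]. It is asymptotically optimal among additive mechanisms for $(\varepsilon,\delta)$-privacy with small $\delta$ [7]. Our comparison allows biased, non-additive competitors and holds input by input.

Leeman and Manurangsi [8], answering a question of Steinke, show that *adaptive* Gaussian queries nearly match the exponential mechanism for selection. Regeneration makes a single vector-valued query. Our codebook argument is a form of the packing method [9].

**Moment matching and embeddings.** Chen and Niles-Weed [10] determine the large-noise asymptotics of smoothed Wasserstein distances from moments. Their finite-noise bound is exponential in the ratio of total variance to noise variance, which is polynomially large here. Fathi [11] obtains good dimension dependence when one measure is Gaussian. We need to compare two non-Gaussian measures.

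We also use the Fourier argument of Khot and Naor [12] for quotients of the cube by codes, and the entropic Kneser–Poulsen theorem of Aishwarya and Li [13].

### 2.2 Problem Setup

Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The letters $Z,Z',G$ denote independent standard Gaussian vectors. Logarithms are natural. An *attack* $M$ is a Markov kernel on $\mathbb R^n$, and $M_x(E)=\Pr[M(x)\in E]$.

**Definition 2.1 (Certified attack).** $M$ is *$\sigma$-certified* if, for all $x,x'$ and Borel $E$,
$$M_{x'}(E)\le\Phi\big(\Phi^{-1}(M_x(E))+\|x-x'\|/\sigma\big).\tag{1}$$

This is the Certified-Watermark-Free guarantee of [1, Theorem 4.3] with $L=1$, for all images and all watermark sizes. Equivalently, $x\mapsto\Phi^{-1}(M_x(E))$ is $1/\sigma$-Lipschitz or identically $\pm\infty$.

**Definition 2.2 (Regeneration).** A *regeneration attack with noise $\tau$* is $\mathcal R(x)=\mathcal A(\phi(x)+\tau Z)$. Here $\phi:\mathbb R^n\to\mathbb R^d$ is 1-Lipschitz, $d$ is arbitrary, and $\mathcal A$ is any randomized map. The attack is *pixel-space* if $\phi$ is the identity.

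Such an attack is $\tau$-certified [1]. A decoder can add noise of its own, so whatever is possible at noise $\tau$ is possible at smaller noise.

**Adversary's capabilities.** The adversary knows the images of interest and the fidelity criterion, and has unlimited computation. The watermark and the detector are unknown.

**Adversary's objective.** We use two criteria. The *pixel error* at confidence $1-\delta$ is
$$\xi_M(x,\delta)=\min\{r\ge0:\Pr[\|M(x)-x\|>r]\le\delta\},$$
as in the utility guarantee of [1]. For *content*, fix a Borel labeling $\ell$ of $\mathbb R^n$ with finitely many values, such as a class, a caption or a perceptual hash. Put
$$\operatorname{err}_M(x)=\Pr[\ell(M(x))\ne\ell(x)].$$

## 3 The Proposed Attacks

The first two instances turn a given 1-certified attack $M$ into a regeneration attack. The third is the competitor in our main lower bounds.

### 3.1 Attack Instance 1: Identity Embedding with Codebook Reconstruction

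Let $\mathcal X$ be a compact set of images, such as the pixel cube, and let $\rho(x)=\xi_M(x,1/4)$. For $j=1,2,\dots$, choose $x_j$ to minimize $\rho$ over
$$\mathcal U_j=\{x\in\mathcal X:\|x-x_i\|\ge\max(4\rho(x),1)\text{ for all }i<j\}.$$
Stop when this set is empty. The attack returns the codeword $x_j$ nearest to $x+\tau Z$.

### 3.2 Attack Instance 2: Confidence Embedding and Reconstruction

For each label $j$, let
$$p_j(x)=\Pr[\ell(M(x))=j],\qquad z_j=\Phi^{-1}\circ p_j,\qquad b_j=(z_j)_+.$$
Use the embedding $\phi(x)=(x,b(x))/\sqrt2$. With $t=\sqrt2\tau$, the decoder observes $Y=x+tZ$ and $Y'=b(x)+tZ'$. It returns a fixed image with the label $j$ that maximizes
$$s_j=\log p_j(Y)+\frac{(Y'_j)_+^2}{4t^2}.\tag{2}$$

Informally, the first term leaves $e^{O(t^2n)}$ plausible labels, and the second can choose among $e^{\Omega(1/t^2)}$. These numbers balance at $t\asymp n^{-1/4}$.

### 3.3 Attack Instance 3: Lookup with Abstention

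Let $S_1,\dots,S_N$ be nonempty compact sets at pairwise distance at least $D$. Fix $y_i\in S_i$, and put
$$r_i(x)=\operatorname{dist}(x,S_i),\qquad\Theta=\sup_x\sum_ie^{-r_i(x)^2/2}.$$

> **Algorithm 1: Lookup with abstention**
>
> **Input:** an image $x$ and a parameter $\epsilon\in(0,1]$.
>
> 1. Set $K=\epsilon D/4$ and $a=e^{-K^2}/\Theta$.
> 2. Set $\pi_i(x)=\max\{\Phi(K-(1+\epsilon)r_i(x)),\ ae^{-r_i(x)^2/2}\}$.
> 3. Return $y_i$ with probability $\pi_i(x)$. With the remaining probability, abstain and return $0$.

## 4 Theoretical Analysis

All proofs are in Appendix B.

### 4.1 Certified Removal by Lookup

**Theorem 4.1.** For each $\epsilon\in(0,1]$ there is $D_0$ with the following property. If $D\ge D_0$ and $\Theta\le e^{\epsilon D^2/20}$, then Algorithm 1 is well defined and $(1+\epsilon)^{-2}$-certified. On $S_i$ it returns $y_i$ with probability at least $\Phi(\epsilon D/4)$.

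So a Gaussian packing condition alone allows certified recovery. The shapes of the sets play no further role.

### 4.2 Utility Guarantees for Pixel Error

**Theorem 4.2.**

**(a)** Let $\tau<\sigma/2$ and let $\mathcal X$ be compact. For every $\sigma$-certified $M$, some pixel-space regeneration attack $\mathcal R$ with noise $\tau$ satisfies
$$\xi_{\mathcal R}(x,\delta)\le\frac4{1-2\tau/\sigma}\,\xi_M(x,\delta)\qquad\text{for all }x\in\mathcal X,\ 0<\delta\le\tfrac14.$$

**(b)** Let $\tau>\sigma/2$. There is $c=c(\tau/\sigma)>0$ such that, for all large $n$, there are a finite set $\mathcal X\subset\mathbb R^n$ and a $\sigma$-certified $M$ with these properties:

- $\Pr[M(x)=x]\ge1-e^{-cn}$ for every $x\in\mathcal X$.
- For $X$ uniform on $\mathcal X$, every regeneration attack with noise $\tau$ has $\Pr[\|\mathcal R(X)-X\|\ge c\sigma\sqrt n]\ge c$.

In (a), one denoiser serves all images and all these confidence levels. In (b), the competitor has zero pixel error at any fixed confidence, so no constant could replace the one in (a).

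### 4.3 Utility Guarantees for Content

Say that $\mathcal R$ *matches* $M$ if $\operatorname{err}_{\mathcal R}(x)\le\operatorname{err}_M(x)$ at every $x$ with $\operatorname{err}_M(x)\le1/4$.

**Theorem 4.3 (Noise on pixels).**

**(a)** For every labeling, every $\sigma$-certified attack is matched by a pixel-space regeneration attack with noise $\sigma/(6\sqrt n)$.

**(b)** For each $\delta>0$ there is $C$ such that, for all large $n$, there are a binary labeling, a random image $X$ and a $\sigma$-certified $M$ with these properties:

- $\operatorname{err}_M\le\delta$ on the support of $X$.
- Every pixel-space regeneration attack with noise at least $C\sigma/\sqrt n$ has $\mathbb E\operatorname{err}_{\mathcal R}(X)\ge\frac12-o(1)$.

**Theorem 4.4 (Noise on an embedding).**

**(a)** For every labeling, every $\sigma$-certified attack is matched by a regeneration attack with noise $\sigma/(20n^{1/4})$.

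**(b)** For each $\eta>0$ and all large $n$, there are a labeling, a random image $X$ and a $\sigma$-certified $M$ with these properties:

- $\operatorname{err}_M=o(1)$ uniformly on the support of $X$.
- Every regeneration attack with noise at least $\sigma n^{-1/4+\eta}$ has $\mathbb E\operatorname{err}_{\mathcal R}(X)\ge1-O_\eta(1/\log n)$.

Theorem 4.4 is the main result. Part (b) allows every latent dimension, every Lipschitz embedding and every decoder, even those designed for the given labeling.

### 4.4 Comparing Noisy Embeddings

Let $\kappa_j$ denote the $j$th cumulant tensor and $\mathsf W_2$ the quadratic Wasserstein distance. Tensors carry the Hilbert–Schmidt norm.

**Theorem 4.5.** For each integer $J\ge2$ there is $C_J$ with the following property. Let $F,F'\in\mathbb R^d$ be $\lambda$-Lipschitz functions of standard Gaussian vectors, and suppose their covariance matrices have trace at most $V$. For $s\ge C_J\lambda$,
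$$\mathsf W_2(F+sZ,F'+sZ)\le C_J\Big(\sum_{j=1}^Js^{1-j}\|\kappa_j(F)-\kappa_j(F')\|+(\lambda/s)^J\sqrt V\Big).$$

The noise need only exceed a multiple of $\lambda$, and may be much smaller than $\sqrt V$. Apart from the last term, the bound is equivalent to a Hilbert-space distance. We can therefore apply an obstruction to Hilbert embeddings to whole distributions of latents.

## 5 Evaluation on Hard Instances

The lower bounds use three synthetic image families.

**Binary codes.** For Theorem 4.2(b), the images form a high-rate code in $\{0,R\}^n$. Lookup needs redundancy about $e^{-R^2/2\sigma^2}$ per pixel. Decoding Gaussian noise needs about $e^{-R^2/8\tau^2}$. The exponents agree at $\tau=\sigma/2$.

**Two random clouds.** For Theorem 4.3(b), the classes are two exponentially large random subsets of a cube. They are well separated, but pixel noise makes them indistinguishable.

**Parity-check textures.** For Theorem 4.4(b) we use Gallager's codes [14]. There is $\beta>0$ such that, for every large multiple $k$ of 6, some $B\in\{0,1\}^{k\times k/2}$ has these properties:

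- Each row has three ones and each column has six.
- Every nonzero vector in $\ker_{\mathbb F_2}B^\top$ has weight at least $\beta k$.

Let $\mathcal C=B\mathbb F_2^{k/2}$. For $u\in\mathbb F_2^k$ and $\theta\in\mathbb R^{k/2}$, define a patch by entrywise exponentials:
$$x_u(\theta)=\big(e^{\mathrm i(\pi u+B\theta)},\,e^{2\mathrm i\theta}\big)\in\mathbb C^{3k/2}=\mathbb R^{3k}.$$
An image consists of $m$ patches:
$$X_u=\frac R{\sqrt m}\big(x_u(\theta^1),\dots,x_u(\theta^m)\big),\tag{3}$$
with all phases independent and uniform on $[0,2\pi)$. For integer vectors $w$,
$$x_{u+Bw}(\theta)=x_u(\theta+\pi w).\tag{4}$$
Hence the law of $X_u$ and its support $S_u$ depend only on the coset $u+\mathcal C$. This coset is the content label.

The sets $S_u$ satisfy the packing condition of Theorem 4.1. Yet under any embedding, the cumulants of two typical classes obey the same bound, up to a constant, as those of two adjacent classes. Theorem 4.5 then shows that noise hides the label.

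## 6 Conclusion

For pixel error, regeneration is within a factor of two of the best certified radius, and this factor is sharp. For content, a latent space gives a polynomial improvement but leaves a gap of $n^{1/4-o(1)}$.

These are worst-case, information-theoretic statements. We make no claim that the decoders are efficient or that natural images attain the gaps. The endpoint $\tau=\sigma/2$ and the removal of the $o(1)$ remain open.

## A Additional Discussion in FAQ Style

**Why measure regeneration by its noise?** Every attack is a regeneration attack with zero noise, since it can serve as its own decoder. The useful feature of the template is that the noise supplies the certificate whatever the decoder does. That is the feature we price.

**Why a global Lipschitz bound?** The constant $L_{x,w}$ in [1] may depend on the watermark. A bound valid for all inputs and all watermarks of norm at most $\Delta$ implies a global one, by subdividing segments.

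**What about quality on a watermarked input?** By (1), a failure probability $\delta$ on the clean image becomes at most $\Phi(\Phi^{-1}(\delta)+\Delta/\tau)$ for a $\tau$-certified attack.

**Do the lower bounds cover repeated regeneration?** They do if later rounds see only earlier outputs, because those rounds are part of $\mathcal A$. They do not cover attacks that adaptively query the original image again.

## B Proofs of Technical Results

All statements are invariant under rescaling, so we choose $\sigma$ as convenient.

### B.1 Proof of Theorem 4.1

Put $\gamma=1+\epsilon$. For $r\ge D/2$ we have $\gamma r-K\ge(1+\epsilon/2)r$, and therefore
$$\Phi(K-\gamma r)\le e^{-r^2/2}e^{-\epsilon D^2/8}<ae^{-r^2/2}.$$
The last step uses $K^2+\log\Theta\le\epsilon D^2(\frac1{16}+\frac1{20})$.

Thus at each $x$, at most one $\pi_i$ is given by its first branch. So $\sum_i\pi_i\le\Phi(K)+e^{-K^2}<1$ for large $K$, and the algorithm is well defined. The success probability is immediate.

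Treat abstention as a separate output symbol. By taking complements, it suffices to show that $\Phi^{-1}\circ P$ is $\gamma^2$-Lipschitz whenever $P=\sum_{i\in E}\pi_i$ with $\emptyset\ne E\subseteq\{1,\dots,N\}$.

Let $\psi=\Phi'\circ\Phi^{-1}$. This function is concave, is symmetric about $1/2$, vanishes at $0$, and satisfies $\psi(t)\sim t\sqrt{2\log(1/t)}$ as $t\to0$. Since $P$ is locally Lipschitz, it is enough to prove $\|\nabla P\|\le\gamma^2\psi(P)$ almost everywhere.

Fix a point where all $r_i$ and $\pi_i$ are differentiable. There $P=p+q$ and $\nabla P=\nabla p+\nabla q$, where $p$ is zero or a single first branch, and $q$ is a sum of second branches. Clearly $\|\nabla p\|\le\gamma\psi(p)$.

For $q$ we use a version of Hamilton's gradient estimate for the heat equation. Assume the sum is nonempty. Each function $\|x\|^2-r_i(x)^2$ is a maximum of affine functions, so $\log q(x)+\|x\|^2/2$ is convex. Hence, for all $v$,
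$$0\ge\log q(x+v)\ge\log q(x)+\langle\nabla\log q(x),v\rangle-\|v\|^2/2.$$
Take $v=\nabla\log q(x)$. Since $q\le e^{-K^2}$, for large $K$ we get
$$\|\nabla q\|\le q\sqrt{2\log(1/q)}\le\gamma\psi(q).$$

It remains to show $\psi(p)+\psi(q)\le\gamma\psi(p+q)$. Choose $t_0>0$ with $2\psi(t/2)\le\gamma\psi(t)$ for $t\le t_0$. Concavity settles the case $p+q\le t_0$.

Otherwise $t_0<p+q\le1-\bar\Phi(K)/2$, so
$$\psi(p+q)\ge e^{-(1+o(1))K^2/2},\qquad\psi(q)\le e^{-(1-o(1))K^2}.$$
Symmetry and subadditivity give $\psi(p)\le\psi(p+q)+\psi(q)$. The claim follows for large $K$. ∎

### B.2 Proof of Theorem 4.2

**(a)** Let $\sigma=1$ and use Instance 1. By (1), $M_x(E)$ is continuous in $x$. Suppose $x^{(k)}\to x$ and $\rho(x^{(k)})\to r$. Then every ball about $x$ of radius greater than $r$ has $M_x$-mass at least $3/4$, so $\rho(x)\le r$.

Thus $\rho$ is lower semicontinuous, each $\mathcal U_j$ is compact, and the minima exist. The codewords are 1-separated, so the construction stops.

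Let $B_x$ be the closed ball of radius $\rho(x)$ about $x$. Since $\Phi^{-1}(3/4)>2/3$,
$$M_{x'}(B_x)\ge\Phi(2/3-\|x-x'\|).\tag{5}$$
If $\|x-x'\|<1$, this exceeds $1/4$, so $B_x$ meets $B_{x'}$.

Each $x\in\mathcal X$ lies in some $\mathcal U_j\setminus\mathcal U_{j+1}$. Then $\rho(x_j)\le\rho(x)$ and $\|x-x_j\|<\max(4\rho(x),1)$. By the previous paragraph, $\|x-x_j\|\le4\rho(x)$ in either case.

Also $\rho(x_j)$ is nondecreasing in $j$. Distinct codewords therefore satisfy $\|x_i-x_j\|\ge4\max(\rho(x_i),\rho(x_j))$, and their balls are disjoint.

Fix $x$ and $\delta\le1/4$, and put $\xi=\xi_M(x,\delta)\ge\rho(x)$. Let $x_*$ be a codeword nearest to $x$, at distance $a\le4\xi$. Consider a codeword with
$$r_i:=\|x_i-x\|>\frac{4\xi}{1-2\tau}.$$
It can be returned only if $2\tau\langle Z,x_i-x_*\rangle\ge r_i^2-a^2$. Since $\|x_i-x_*\|\le r_i+a$, (5) gives
$$\Pr[\mathcal R(x)=x_i]\le\bar\Phi\Big(\frac{r_i-a}{2\tau}\Big)\le\bar\Phi(r_i)\le M_x(B_{x_i}).$$
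Moreover $4\rho(x_i)\le\|x_i-x_*\|\le2r_i$, so $B_{x_i}$ is at distance at least $r_i/2>\xi$ from $x$. Summing over these disjoint balls,
$$\Pr\Big[\|\mathcal R(x)-x\|>\frac{4\xi}{1-2\tau}\Big]\le\Pr[\|M(x)-x\|>\xi]\le\delta.$$

**(b)** Choose a small $\epsilon$ and rescale so that $\sigma=(1+\epsilon)^{-2}$ and $\tau>1/2$. Put
$$q=e^{-(R-1)^2/2},\qquad p=\bar\Phi(R/2\tau),$$
and let $h$ be the binary entropy. Because $1/(8\tau^2)<1/2$, we can fix $R\ge3$ so large that $h(q)\le p/2$ and $\epsilon R^2\ge20$.

The Gilbert–Varshamov bound gives $\mathcal X\subset\{0,R\}^n$ with minimum Hamming distance at least $qn$ and $\log|\mathcal X|\ge n(\log2-h(q))$. Take its points as the sets $S_i$, with $D=R\sqrt{qn}$.

For real $t$ we have $e^{-t^2/2}+e^{-(t-R)^2/2}\le1+q$. To check this, assume $t\le R/2$ by symmetry. It is clear for $t\le1$, and otherwise the sum is at most $e^{-1/2}+e^{-9/8}<1$. Hence $\Theta\le(1+q)^n\le e^{\epsilon D^2/20}$, and Theorem 4.1 supplies $M$.

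Theorem 1.7 of [13] states that, for a 1-Lipschitz map $T$ of a Euclidean space into itself, the differential entropy of $T(X)+\tau Z$ is at most that of $X+\tau Z$. Applying it in $\mathbb R^{n+d}$ gives
$$I(X;\phi(X)+\tau Z)\le I(X;X+\tau Z)\le n(\log2-p).$$
For the second inequality, each coordinate is a symmetric binary-input channel, so its capacity is attained by the uniform input. For that input, the conditional entropy is at least the Bayes error $p$.

So $X$ has conditional entropy at least $np/2$ given the noisy embedding. By Fano's inequality, every estimator of $X$ fails with probability at least $p/2$ for large $n$. An output at distance less than $D/2$ from $X$ identifies $X$, which proves the claim. ∎

### B.3 Proofs of Theorems 4.3(a) and 4.4(a)

Let $\sigma=1$ and use the notation of Instance 2. If some $p_j$ takes the value 1, it is identically 1 and a constant attack matches $M$. Assume this does not happen.

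Fix $x$ with $\operatorname{err}_M(x)\le1/4$. Let $i=\ell(x)$ and $z=z_i(x)>2/3$, so that $\operatorname{err}_M(x)=\bar\Phi(z)$. For scalar $Z$, Cauchy–Schwarz applied to $\frac12=\mathbb E[\mathbf 1_{Z>r}e^{rZ-r^2/2}]$ gives
$$\bar\Phi(r)\ge\tfrac14e^{-r^2}.\tag{6}$$

**Pixels.** Return an image with the label maximizing $p_j(x+\tau Z)$. If $\tau\|Z\|<z$, then $p_i(x+\tau Z)>1/2$ and the label is correct. For $\tau=1/(6\sqrt n)$,
$$\Pr[\tau\|Z\|\ge z]\le2^{n/2}e^{-9nz^2}\le\tfrac14e^{-z^2}\le\bar\Phi(z).$$

**Embedding.** At each point, at most one coordinate of $b$ is positive. If $b_j(y)>0$ and $b_l(y')>0$ with $j\ne l$, then $z_j(y')\le-z_l(y')$. Consequently
$$\|b(y)-b(y')\|\le z_j(y)+z_l(y')\le z_j(y)-z_j(y')\le\|y-y'\|.$$
The other cases involve a single coordinate. So $b$, and hence $\phi$, is 1-Lipschitz.

By (1) and (6), $p_i(Y)\ge\frac14e^{-t^2\|Z\|^2}$. For $j\ne i$ we have $\mathbb Ee^{(Y'_j)_+^2/4t^2}\le\sqrt2$. Splitting on whether $Y_i'\ge z/2$ gives $\mathbb Ee^{-(Y'_i)_+^2/4t^2}\le2e^{-z^2/16t^2}$. By independence,
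$$\operatorname{err}_{\mathcal R}(x)\le\mathbb E\sum_{j\ne i}e^{s_j-s_i}\le12\,(1-2t^2)^{-n/2}e^{-z^2/16t^2}.$$
For $t^2=1/(200\sqrt n)$, this is at most
$$12\exp\big(\sqrt n/100-12.5z^2\sqrt n\big)\le\tfrac14e^{-z^2}\le\bar\Phi(z).\qquad∎$$

### B.4 Proof of Theorem 4.3(b)

This is a standard soft-covering argument. Let $\sigma=1$, choose $D>0$ with $\bar\Phi(D/2)\le\delta$, and put $b=D/\sqrt n$. Let $S_1$ and $S_2$ each consist of $N=\lceil e^{n/20}\rceil$ independent uniform points of $\{\pm b\}^n$.

Two such points differ in fewer than $n/4$ coordinates with probability at most $e^{-n/8}$. So with probability $1-o(1)$, all pairwise distances are at least $D$.

Label each image by the nearer set. Let $M$ return a fixed point of $S_1$ with probability $\Phi(D/2-\operatorname{dist}(x,S_1))$, and a fixed point of $S_2$ otherwise. This attack is 1-certified and has error at most $\delta$ on $S_1\cup S_2$.

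Let $\tau=6b$. Let $Q_i$ be the law of a uniform point of $S_i$ plus $\tau Z$, and let $Q$ be the corresponding law for the whole cube. If $Y$ is one coordinate under $Q$, then
$$\mathbb E\chi^2(Q_i\|Q)\le\frac{(1+\mathbb E\tanh^2(bY/\tau^2))^n}N\le\frac{(1+1/36+1/36^2)^n}N\to0.$$
So there is a separated choice for which $Q_1$ and $Q_2$ are at total variation distance $o(1)$. Take $X$ uniform on $S_1\cup S_2$. ∎

### B.5 Proof of Theorem 4.5

We construct one random vector $W$ for which both $F+W$ and $F'+W$ are close to Gaussian after smoothing. Rescale so that $\lambda=1$. Constants in this proof depend only on $J$.

Let $H_j(Z)$ be the $j$th Hermite tensor. For a tensor $A$ of order $j+1$, write $A[H_j]$ for contraction over its last $j$ indices. Then $\mathbb E\|A[H_j(Z)]\|^2\le j!\|A\|^2$.

For a tensor of order at least two, let $\|A\|_\flat$ be the largest operator norm of a matrix obtained by splitting its indices into two nonempty groups.

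**Step 1: cumulant expansions.** We use the operators of [15]. Let $\mathcal L$ be the Ornstein–Uhlenbeck generator. For a square-integrable function $U$ of $G$, put
$$\mathcal DU=\nabla(-\mathcal L)^{-1}(U-\mathbb EU).$$
Expansion in Hermite polynomials gives
$$\mathbb E\|\mathcal DU\|^2\le\operatorname{Var}U,\qquad\operatorname{Cov}(U,h(G))=\mathbb E\langle\mathcal DU,\nabla h(G)\rangle$$
whenever $h$ and its weak gradient are square-integrable.

Define $\Gamma_FU=(\nabla F)\mathcal DU$, acting entrywise on tensors. Iterating the covariance identity gives
$$\mathbb E[Ug(F)]=\sum_{j<J}\langle\mathbb E\Gamma_F^jU,\mathbb E\nabla^jg(F)\rangle+\mathbb E\langle\Gamma_F^JU,\nabla^Jg(F)\rangle\tag{7}$$
for every $J$ and every smooth $g$ with polynomially bounded derivatives. This also holds when $F$ and $U$ are polynomials in $G$.

For polynomial $g$, the moment–cumulant relation reads
$$\mathbb E[Ug(F)]=\sum_j\frac1{j!}\langle\kappa(U,F^{(j)}),\mathbb E\nabla^jg(F)\rangle,$$
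where $\kappa(U,F^{(j)})$ is the joint cumulant with $F$ repeated $j$ times. Compare this with (7), by induction on the degree of $g$. It follows that $\kappa(U,F^{(j)})/j!$ is the symmetrization of $\mathbb E\Gamma_F^jU$. In particular,
$$\|\kappa(U,F^{(j)})\|\le j!\operatorname{Lip}(F)^j\sqrt{\operatorname{Var}U}\qquad(j\ge1).\tag{8}$$

Say that a random vector $X$ *has remainder $r$* if there is a jointly distributed random tensor $T$ with $\mathbb E\|T\|^2\le r^2$ such that
$$\mathbb E\langle X,g(X)\rangle=\sum_{j=1}^J\frac{\langle\kappa_j(X),\mathbb E\nabla^{j-1}g(X)\rangle}{(j-1)!}+\mathbb E\langle T,\nabla^Jg(X)\rangle\tag{9}$$
for all $g\in C_c^\infty(\mathbb R^d;\mathbb R^d)$.

Applying (7) to each coordinate shows that $F$ and $F'$ have remainder $\sqrt V$. Remainders add under independent sums, as one sees by conditioning on each summand in turn.

**Step 2: Gaussian approximation.** If $X$ has remainder $r$, then for all $v,s>0$,
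$$\mathsf W_2\big(X+sZ,\mathcal N(0,(v+s^2)I)\big)\le C\Big(\sum_{j=1}^Js^{1-j}\|\tilde\kappa_j\|+s^{-J}r\Big).\tag{10}$$
Here $\tilde\kappa_2=\kappa_2(X)-vI$, and $\tilde\kappa_j=\kappa_j(X)$ for other $j$. The argument follows the method of [11].

Put $Y=X+sZ$. Its score relative to the target Gaussian is
$$\frac Y{v+s^2}-\frac{\mathbb E[Z\mid Y]}s=\frac{\mathbb E[X-vZ/s\mid Y]}{v+s^2}.$$
By the Gaussian logarithmic Sobolev and Talagrand inequalities, the left side of (10) is at most $\|\mathbb E[X-vZ/s\mid Y]\|_{L^2}$.

Test this conditional expectation against $g(Y)$, and apply (9) conditionally on $Z$. The term $-vZ/s$ replaces $\kappa_2$ by $\tilde\kappa_2$. Whenever $(A,X)$ is independent of $Z$, integration by parts gives
$$|\mathbb E\langle A,\nabla^jg(Y)\rangle|=s^{-j}|\mathbb E\langle A[H_j(Z)],g(Y)\rangle|\le s^{-j}\sqrt{j!}\,\|A\|_{L^2}\|g(Y)\|_{L^2}.$$
Taking the supremum over $\|g(Y)\|_{L^2}\le1$ proves (10).

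**Step 3: bounds on cumulants.** We claim that, for a constant $b$,
$$\|\kappa_j(F')\|\le b\sqrt V,\qquad\|\kappa_j(F')\|_\flat\le b\qquad(2\le j\le J).\tag{11}$$
The first bound follows from (8).

For the second, let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,F'\rangle}$, and define the Appell tensors
$$P_a(x)=\nabla_\theta^a\,e^{\langle\theta,x\rangle-\Lambda(\theta)}\big|_{\theta=0}.$$
We have $P_0=1$ and $\mathbb EP_a(F')=0$ for $a\ge1$. For symmetric $A$ with slices $A_i$,
$$\partial_i\langle A,P_a\rangle=a\langle A_i,P_{a-1}\rangle.$$
The law of $F'$ has Poincaré constant at most 1. Iterating that inequality, as in [16], gives $\|\langle A,P_a(F')\rangle\|_{L^2}\le a!\|A\|$. So the matrix $\mathbb E[P_a(F')\otimes P_c(F')]$ has operator norm at most $a!\,c!$.

That matrix equals
$$\nabla_\theta^a\nabla_{\theta'}^c\,e^{\Lambda(\theta+\theta')-\Lambda(\theta)-\Lambda(\theta')}\big|_{0}=\sum_{\mathcal P}\bigotimes_{E\in\mathcal P}\kappa_{|E|}(F').$$
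The sum is over partitions of the $a+c$ indices in which every block meets both groups. One term is $\kappa_{a+c}(F')$. Each other term is a Kronecker product of lower-order cumulants, each split into two nonempty groups. Induction on $a+c$ proves (11).

**Step 4: contractions.** Contract two tensors $A,A'$ along at least one index, leaving at least one free index on each. Then
$$\|A\cdot A'\|\le\|A\|\,\|A'\|_\flat,\qquad\|A\cdot A'\|_\flat\le\|A\|_\flat\|A'\|_\flat.\tag{12}$$
The first is the usual matrix inequality, and holds even if $A$ has no free index.

For the second, split the free indices into nonempty sets of inputs and outputs. After possibly swapping the tensors, $A$ has an input and $A'$ has an output. Treat the shared indices as outputs of $A$ and inputs of $A'$. The resulting matrix is a product of two matrices allowed in the definition of $\|\cdot\|_\flat$, each tensored with an identity. This proves (12).

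By adding one tensor at a time, both bounds extend to any connected network without loops in which every tensor keeps a free index.

**Step 5: a complementary vector.** For symmetric tensors $T_j$ of order $j$ and a large constant $L$, consider the Cornish–Fisher-type polynomial
$$W=-\mathbb EF'+LZ'+W_0,\qquad W_0=\sum_{j=2}^JL^{1-j}T_j[H_{j-1}(Z')].$$
Restrict $T=(T_2,\dots,T_J)$ to the compact convex set
$$\mathcal K=\{T:\|T_j\|\le b\sqrt V,\ \|T_j\|_\flat\le b\text{ for all }j\}.$$

The diagram formula [17] expresses a joint cumulant of Hermite monomials as a sum over connected pairings of their Gaussian indices, with no pairing inside a monomial. For $\kappa_j(W)$ with $2\le j\le J$, each of the $j$ vertices is either $LZ'$ or a $T$-term, and each has one free index. There are three cases.

- Diagrams with no $T$-vertex contribute $L^2I$ if $j=2$, and nothing otherwise.
- Diagrams with exactly one $T$-vertex attach $j-1$ vertices $LZ'$ to $T_j$. They contribute $j!\,T_j$ in total.
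- In every other diagram, the vertices $LZ'$ are leaves. The $T$-vertices form a connected network with $e\ge1$ edges, and the diagram has weight $L^{-2e}$.

By Step 4, on $\mathcal K$ we therefore have
$$\kappa_j(W)=\mathbf 1_{j=2}L^2I+j!\,T_j+E_j(T),$$
where $E_j(T)$ is symmetric, is polynomial in $T$, and satisfies
$$\|E_j(T)\|\le CL^{-2}\sqrt V,\qquad\|E_j(T)\|_\flat\le CL^{-2}.$$
This $C$ does not depend on $L\ge1$. Fix $L$ with $CL^{-2}\le b$. By (11), the map
$$T_j\mapsto-\big(\kappa_j(F')+E_j(T)\big)/j!$$
sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, and for that choice
$$\kappa_j(W)=\mathbf 1_{j=2}L^2I-\kappa_j(F')\qquad(1\le j\le J).\tag{13}$$

We next show that $W$ has remainder $C\sqrt V$. Let $U$ be a scalar polynomial in $Z'$ of degree at most $J^2$. Write $\mathcal DU=\sum_aA_a[H_a]$ with $\|A_a\|\le\|U\|_{L^2}$.

By the Hermite product formula [17], $\Gamma_WU$ is $L\mathcal DU$ plus a bounded number of Hermite terms with bounded coefficients. Each of their kernels contracts some $A_a$ with some $T_j$ along at least one index, and leaves an index of $T_j$ free. Thus (12) gives
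$$\|\Gamma_WU\|_{L^2}\le C\|U\|_{L^2}.$$

Up to transposition, $\Gamma_W(LZ')=L^2I+L\nabla W_0$, and $\Gamma_W$ annihilates constants. Each application raises the degree by at most $J$. Since $J\ge2$,
$$\|\Gamma_W^JW\|_{L^2}\le C\big(\|W_0\|_{L^2}+\|\nabla W_0\|_{L^2}\big)\le C\sqrt V.$$
Equation (7) now gives the claimed remainder.

**Step 6: conclusion.** Take $F,F',W$ independent. For $s\ge2L$, put $s_0=\sqrt{s^2-L^2}\ge s/2$. Let $\mathcal E$ be the quantity in parentheses in Theorem 4.5.

By (10) and (13), both $F+W+s_0Z$ and $F'+W+s_0Z$ are within $C\mathcal E$ of $\mathcal N(0,s^2I)$. Adding an independent vector does not increase $\mathsf W_2$. Hence $F+F'+W+s_0Z$ is within $C\mathcal E$ of $F'+sZ$, and also within $C\mathcal E$ of $F+sZ$. The triangle inequality completes the proof. ∎

### B.6 Proof of Theorem 4.4(b)

Let $\sigma=1/4$. Fix $J\ge2$ with $J/(4J+2)>1/4-\eta$. Use the images (3) with
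$$R=\log k,\qquad m=\lceil k^{1+1/J}\rceil.$$
Take $k$ to be the largest multiple of 6 with $3km\le n$, and pad the images with zeros. Let $X=X_U$, with $U$ uniform on $\mathbb F_2^k$. Constants below depend only on $J$ and $\beta$.

**Separation.** Let $t$ be the minimum weight in $u+v+\mathcal C$. Given $\theta,\theta'$, write $\theta-\theta'=\pi w+\alpha$, with $w$ integral and $|\alpha_i|\le\pi/2$. By (4),
$$x_v(\theta')=x_{v+Bw}(\theta-\alpha).$$
Since $\|B\|_{\rm op}^2\le18$, every patch map is 5-Lipschitz. Hence
$$\|x_u(\theta)-x_v(\theta')\|\ge2\sqrt t-5\|\alpha\|.$$
The coordinates $e^{2\mathrm i\theta}$ show that the same distance is at least $\|\alpha\|$, because $2|\sin\alpha_i|\ge|\alpha_i|$. Together, the two bounds show that it is at least $\sqrt t/3$. Therefore
$$\operatorname{dist}(S_u,S_v)\ge R\sqrt t/3.$$

Label every image by its nearest class, breaking ties in a fixed order. Then $\ell(X)$ is uniform on at least $2^{k/2}$ values.

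**The certified attack.** If $S_u$ is nearest to $x$, then $\operatorname{dist}(x,S_v)\ge R\sqrt t/6$. At most $\binom kt$ cosets have minimum weight $t$, so
$$\Theta\le\big(1+e^{-R^2/72}\big)^k=1+o(1).$$
Theorem 4.1 applies with $\epsilon=1$ and $D=R/3$. It gives a $\frac14$-certified attack with error at most $\bar\Phi(R/12)=o(1)$ on every class.

**Cumulants of any embedding.** Fix a 1-Lipschitz $\phi$. Generate all phases as $2\pi\Phi(G)$, entrywise, using the same $G$ for every $u$. Then $F_u=\phi(X_u)$ is a $\lambda$-Lipschitz function of $G$ with covariance trace at most $V$, where
$$\lambda=13R/\sqrt m,\qquad V=3kR^2/2.$$

Also $\|F_u-F_{u+e_i}\|\le2R$ pointwise. Telescope the difference of cumulants one argument at a time, and apply (8) to the $\sqrt2\lambda$-Lipschitz pair $(F_u,F_{u+e_i})$. With $h_j(u)=\kappa_j(F_u)$, this gives
$$\|h_j(u)-h_j(u+e_i)\|\le CR\lambda^{j-1}\qquad(1\le j\le J).$$

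We now use the argument of [12]. The function $h_j$ is constant on cosets of $\mathcal C$. Its Fourier transform is thus supported on $\ker B^\top$, whose nonzero vectors have weight at least $\beta k$. For an independent copy $U'$ of $U$, Parseval's identity gives
$$\sum_{i=1}^k\mathbb E\|h_j(U)-h_j(U+e_i)\|^2=4\sum_a\operatorname{wt}(a)\|\hat h_j(a)\|^2\ge2\beta k\,\mathbb E\|h_j(U)-h_j(U')\|^2.$$
Consequently
$$\mathbb E\|h_j(U)-h_j(U')\|^2\le CR^2\lambda^{2j-2}.\tag{14}$$

**The label is hidden.** Put $s^2=R^3/k$. For large $k$,
$$\lambda^2/s^2=169k/(mR)\le k^{-1/J},$$
so Theorem 4.5 applies.

Let $Q_u$ be the law of $F_u+\sqrt2sZ$, and let $Y$ have law $Q_U$ given $U$. Split the noise into two independent halves. Joint convexity of relative entropy, applied to an optimal coupling, gives
$$\mathrm{KL}(Q_u\|Q_v)\le\frac{\mathsf W_2^2(F_u+sZ,F_v+sZ)}{2s^2}.$$
Combining this with Theorem 4.5 and (14),
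$$I(U;Y)\le\mathbb E\,\mathrm{KL}(Q_U\|Q_{U'})\le\frac{CR^2}{s^2}\Big(1+k(\lambda/s)^{2J}\Big)\le\frac{2Ck}{\log k}.$$

By Fano's inequality, every decoder recovers $\ell(X)$ with probability $O(1/\log k)$. The same holds at every larger noise level. Finally,
$$\sqrt2s=n^{-J/(4J+2)+o(1)}\le\sigma n^{-1/4+\eta}$$
for large $n$, and $\log k\asymp\log n$. ∎
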